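\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\knorm}[1]{\left\|#1\right\|_k}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\rhocp}{\rho^{\mathrm{CPD}}_n}
\newcommand{\rhoucb}{\rho^{\mathrm{UCB}}_t}

\title{How to prove that GP-UCB-CPD has no regrets\\ with one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
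\maketitle

\begin{abstract}
In a piecewise stationary $\X$-armed bandit the reward function is replaced at unknown times. Avanesov's strategy GP-UCB-CPD combines GP-UCB with a change-point detector, and his regret bound draws on a separate regression theory for each component. We give a short proof in which one Gaussian integral serves both. It needs no Mercer expansion, operator concentration, bias--variance decomposition or truncation of the noise. In dimension one we obtain the theorem as printed. In dimension $d\ge2$ an exponent in its hypotheses must be divided by $d$, after which we obtain the same regret bound. Some correction is unavoidable: we show that for $d\ge2$ the printed statement is false whenever its rate is sub-linear.
\end{abstract}

\section{Introduction}
An agent facing an $\X$-armed bandit picks points of a continuous set and observes noisy values of an unknown function, whose sum it wants to be large. For a fixed function in a reproducing kernel Hilbert space (RKHS), the standard strategy is GP-UCB \citep{Srinivas}. If the function may change abruptly, one can test for a change and restart, as is done for finitely many arms in \citep{Auer,Cao}. Avanesov \citep{Avanesov} brought this idea to $\X$-armed bandits with the strategy GP-UCB-CPD. Better rates have since been obtained for other strategies \citep{DAL,Hong}. Our subject is the main theorem of \citep{Avanesov}, of which we know no later proof.

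Formally, let $\X\subset\R^d$ be convex and compact with non-empty interior. Deterministic change-points $0=\tau_0<\tau_1<\dots<\tau_K=T$ cut the time into stationary periods of lengths $T_i\coloneqq\tau_i-\tau_{i-1}$. At a step $t\in(\tau_{i-1},\tau_i]$ the agent plays $X_t\in\X$ and observes $y_t=f_i(X_t)+\eps_t$. The functions $f_i$ are deterministic and the noise is i.i.d.\ and centered. Without knowing $f_i$, $\tau_i$ or $K$, the agent seeks to minimize the expectation of the regret
\[
R_T\coloneqq\sum_{i=1}^K\ \sum_{\tau_{i-1}<t\le\tau_i}\Big(\max_{\X}f_i-f_i(X_t)\Big).
\]

Our contribution is the following.
\begin{itemize}
\item The UCB rule needs a confidence band under adaptive sampling, and the detector needs the optimal $\Ltwo$ rate under uniform sampling. We read both off the same application of Markov's inequality (Lemma \ref{gpr}).
\item We bound the information gain by a one-line determinant inequality applied to a Fourier series (Lemma \ref{gain}). The whole proof imports only textbook facts about Gaussian processes and Sobolev spaces.
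\item We settle when Theorem 3.1 of \citep{Avanesov} holds as printed. For a Mat\'ern kernel of smoothness $\alpha$, it holds if $d=1$, holds trivially if $2\alpha\le d(d+1)$, and is false otherwise. With one exponent corrected in the hypotheses, its conclusion holds for all $d$ and $\alpha>1$.
\end{itemize}
Section \ref{secstrat} recalls the strategy. Section \ref{secth} states the results and compares the argument with earlier ones, and Section \ref{secfut} lists open questions. The regret bound is proved in Appendices \ref{appmain}--\ref{appgpr}. Appendix \ref{appfalse}, which that proof does not use, contains the counterexample.

\section{The strategy}\label{secstrat}
The strategy is that of \citep{Avanesov}. We describe the regression estimator first, then the detector built on it, and then the algorithm.

\subsection{Background: Gaussian Process Regression}
Take a kernel $k$ with $k(x,x)=1$, a sample $\{(X_i,y_i)\}_{i=1}^n$ and a regularization parameter $\rho>0$. Write $\lambda\coloneqq n\rho$, $G\coloneqq[k(X_i,X_j)]_{i,j}$ and $k_x\coloneqq[k(x,X_i)]_i$, and put
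\[
\mu(x)\coloneqq k_x^\top(G+\lambda I)^{-1}y,\qquad
v(x)\coloneqq1-k_x^\top(G+\lambda I)^{-1}k_x\in[0,1].
\]
Gaussian Process Regression (GPR) with noise variance $\sigma^2$ and prior $\mathcal{GP}(0,\sigma^2k/\lambda)$ has a Gaussian posterior with mean $\mu(x)$ and variance $\sigma^2v(x)/\lambda$ \citep{RW}. The mean does not depend on $\sigma$ once $\lambda$ is given. It minimizes
\begin{equation}\label{J}
J(z)\coloneqq\sum_{i=1}^n(y_i-z(X_i))^2+\lambda\knorm{z}^2
\end{equation}
over the RKHS of $k$, whose norm is $\knorm{\cdot}$, and $J(\mu)=\lambda y^\top(G+\lambda I)^{-1}y$.

\subsection{Change-point detection procedure}
The detector receives $2n$ observations. It fits GPR with $\rho=\rhocp$ to the first $n$ and to the last $n$ of them, which gives means $\mu_1$ and $\mu_2$. It raises an \emph{alarm} if
\[
\hat\Delta^2\coloneqq\int_\X(\mu_1-\mu_2)^2\,dx>\theta_n.
\]

\subsection{GP-UCB-CPD algorithm}
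The agent keeps a history of observations, initially empty. Suppose it holds $t$ observations, $u$ of which come from uniform steps. The next step is of one of two kinds.
\begin{itemize}
\item \emph{Uniform step}, if $u\le\xi\sqrt t$. Play a uniformly random point of $\X$ and record the observation. For every $n$ such that the history now contains at least $2n$ uniform observations, pass the last $2n$ of them to the detector. In case of an alarm, erase the history.
\item \emph{UCB step}, otherwise. Fit GPR with $\rho=\rhoucb$ to the history, obtaining a mean $\mu_t$ and a variance $\sigma_t^2$. Play a maximizer of $\mu_t+\sqrt{\beta_t}\,\sigma_t$, selected by a fixed measurable rule, and record the observation.
\end{itemize}

\section{Theoretical analysis of GP-UCB-CPD}\label{secth}
\begin{definition}[Sub-Gaussianity]
For $\g>0$, a random variable $\eps$ is sub-Gaussian with $\g^2$ if $\E{e^{s\eps}}\le e^{\g^2s^2/2}$ for every real $s$.
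\end{definition}
Throughout, $k$ is the Mat\'ern kernel with smoothness $\alpha>1$, lengthscale $l$ and $k(x,x)=1$. Its Fourier transform is proportional to $(2\alpha/l^2+\norm{\omega}^2)^{-\alpha-d/2}$, so its RKHS is the Sobolev space $H^{\alpha+d/2}$ with an equivalent norm \citep[Chapter 10]{Wendland}. The symbol $\norm{\cdot}$ is the Euclidean norm for vectors and the $\Ltwo(\X)$ norm for functions. The size of the changes is $\Delta\coloneqq\min_{i<K}\norm{f_i-f_{i+1}}$. We use three exponents:
\[
b\coloneqq\frac{2\alpha+d}{d},\qquad
q\coloneqq\frac{d(d+1)}{2\alpha+d(d+1)}\ge\frac1b,\qquad
p\coloneqq\frac12+q=\frac{2\alpha+3d(d+1)}{4\alpha+2d(d+1)}.
\]

\begin{theorem}\label{mainth}
Suppose the noise is sub-Gaussian with $\g^2$ and $\knorm{f_i}\le F$ for all $i$. Fix arbitrary positive $\xi,c,C,D$ and run GP-UCB-CPD with
\begin{gather}
\sigma^2=6\g^2\log T,\qquad \rhoucb=\sigma^2/t,\qquad \beta_t=Dt^q\log^4T,\notag\\
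\rhocp=cn^{-\frac b{b+1}},\qquad \theta_n=C\brac{F^2+\g\log^2T}n^{-\frac b{b+1}}.\label{tuning}
\end{gather}
Let $T,K\to\infty$ and $\Delta\to0$ in such a way that
\begin{equation}\label{spacing}
\brac{\frac{\log T}{\Delta}}^{2+\frac2b}\frac{\sqrt{\max_iT_i}}{\min_iT_i}=o(1).
\end{equation}
Then
\begin{equation}\label{bound}
\begin{split}
\E{R_T}&=O\Big(\Delta^{-\brac{2+\frac2{2\alpha+d}}}\sum_{i=1}^KT_i^p\log^3T\Big),\\
\E{R_T}&=O\Big(\Delta^{-\brac{2+\frac2{2\alpha+d}}}K^{1-p}\,T^p\log^3T\Big).
\end{split}
\end{equation}
\end{theorem}
The proof begins in Appendix \ref{appmain}. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\X,k,F,\g,\xi,c,C,D$.

Theorem 3.1 of \citep{Avanesov} is this statement, for suitable $C$ and $D$, with $2\alpha+d$ in place of $b$ in \eqref{tuning} and \eqref{spacing}. For $d=1$ these exponents coincide. For $p\ge1$ every strategy satisfies \eqref{bound}, as we note in Appendix \ref{appmain}. In the remaining cases we do not prove the printed statement, because it is false.

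\begin{theorem}\label{falseth}
Let $d\ge2$, $p<1$, $\X=[0,1]^d$ and $\eps_t\sim\mathcal N(0,\g^2)$. Replace $b$ by $2\alpha+d$ in \eqref{tuning} and \eqref{spacing}. For all positive $F,\xi,c,C,D$ there are environments satisfying the resulting hypotheses for which $\E{R_T}\ge T/(\log T)^{O(1)}$, whereas both right-hand sides in \eqref{bound} are $T^p(\log T)^{O(1)}$.
\end{theorem}
The discrepancy comes from Appendix D of \citep{Avanesov}, where the Mat\'ern eigenvalues are taken to decay as $j^{-(2\alpha+d)}$ rather than $j^{-(2\alpha+d)/d}$. The resulting threshold is too low, and the agent keeps restarting.

We now compare the proofs. The one in \citep{Avanesov} truncates the noise, adapts the confidence and regret theorems of \citep{Srinivas}, and quotes the information gain bound of that paper. For the detector it quotes the consistency theorem of \citep{Avanesov20}. That theorem assumes uniformly bounded eigenfunctions, a property which \citep{Janz} reports as unverified for Mat\'ern kernels.

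The shortest alternative we can assemble from the current literature has three parts. These are a confidence bound \citep{Abbasi,FlynnReeb}, the sharp information gain bound of Janz, Akhavan and Tsybakov \citep{Janz}, and a random-design analysis of kernel ridge regression such as \citep{CDV}. The second part goes through Sobolev sampling inequalities and the effective dimension; we replace it by a direct estimate of the determinant. The third part decomposes the error and controls the empirical covariance operator; here it shrinks to a few extra lines in the proof of the first.

The ingredients have the following origins. The method of mixtures entered bandit analysis through \citep{Abbasi}. The form we use, which mixes likelihoods over a Gaussian prior, is that of \citep{FlynnReeb,Kirschner}, and \eqref{band} is their bound up to constants. Tempering the likelihood and compensating it by a population loss is Zhang's device \citep{Zhang}. The closest result to \eqref{ltwo} that we know is Flynn's PAC-Bayesian bound for GPR \citep{Flynn}, which concerns a fixed design. The statement of Lemma \ref{gain} is Corollary 7 of \citep{Janz}. The sum appearing in our proof of it bounds the expected information gain in \citep{Seeger}, and periodization of Mat\'ern kernels is used in \citep{Bachmayr}. Lemma \ref{ucb} is the argument of \citep{Srinivas}, and the split of the regret into three parts is from \citep{Avanesov}. What we add is the observation that one mixture, evaluated exactly, controls both the band and the out-of-sample error of the posterior mean.

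\begin{remark}
The threshold is written with $\g$ in Theorem 3.1 of \citep{Avanesov} and with $\g^2$ in Lemma A.1 there. As $C$ is arbitrary here, both versions are covered. The proof also gives the slightly stronger bound \eqref{stronger}.
\end{remark}

\section{Future work}\label{secfut}
Two questions are left open.
\begin{itemize}
\item For $d\ge2$ condition \eqref{spacing} is stronger than the printed one. Theorem \ref{falseth} shows that the tuning must change. We do not know whether the printed spacing condition suffices under the corrected tuning.
\item The bound \eqref{ltwo} is quadratic in $\log(1/\delta)$, which is enough for the threshold \eqref{tuning}. An equally short argument with linear dependence would justify a lower threshold and faster detection.
\end{itemize}

\appendix
\section{Proof of Theorem \ref{mainth}}\label{appmain}
In all the proofs $T$ is large enough and $\Delta\le1$. Since $\norm{f_i}_\infty\le\knorm{f_i}$, a single step has regret at most $2F$. Let $n^*$ be the least $n$ with $4\theta_n<\Delta^2$, so that
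\begin{equation}\label{nstar}
n^*\lesssim(\log T/\Delta)^{2+2/b}.
\end{equation}

Draw in advance independent uniform points, one for each step, to be played if that step is uniform. For a fixed $r\in\{0,\dots,T-1\}$, the \emph{$r$-run} is the algorithm started at step $r+1$ with an empty history and with the detector turned off. Its uniform steps occur at deterministic times. The actual algorithm follows the $0$-run until the first alarm, and after an alarm at step $r$ it follows the $r$-run until the next one.

\begin{lemma}\label{mainlemma}
Under the assumptions of Theorem \ref{mainth}, with probability at least $1-2/T$,
\[
R_T\lesssim\sum_{i=1}^K\brac{T_i^p\log^3T+n^*\sqrt{T_i}}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{ucb} to every run, up to the end of the period in which it starts. Apply Lemma \ref{cpd} to every block of successive uniform steps of a run that lies within one period. There are $T$ runs and at most $T^3$ blocks, so all the conclusions hold together with probability at least $1-2/T$. We work on this event.

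Suppose the two halves given to the detector come from single periods $i$ and $j$ respectively. By the triangle inequality,
\begin{equation}\label{triangle}
\big|\hat\Delta-\norm{f_i-f_j}\big|\le\sqrt{\theta_n}.
\end{equation}
So there is no alarm if $j=i$, and there is an alarm if $j=i+1$ and $n=n^*$.

\emph{Uniform steps.} Let $u(m)$ count the uniform steps among the first $m$ steps of a run. By induction, $u(m)\le\xi\sqrt m+1$. If its steps $m+1,\dots,m'+1$ are all UCB steps, then $\xi\sqrt{m'}<u(m)\le\xi\sqrt m+1$, whence $m'-m\le2\sqrt{m'}/\xi$. Thus, among the first $H$ steps of a run, any
\begin{equation}\label{gap}
w(H)\coloneqq\lceil2\sqrt H/\xi\rceil+2
\end{equation}
consecutive steps include a uniform one.

\emph{Alarms.} Put $\ell_i\coloneqq n^*w(T_i+T_{i+1})$ for $1\le i<K$. By \eqref{spacing} and \eqref{nstar}, $\ell_i\le\frac12\min_jT_j$. We claim that there are exactly $K-1$ alarms, the $i$-th at a step $r_i\in(\tau_i,\tau_i+\ell_i]$. Set $r_0=0$ and suppose $r_{i-1}$ is as claimed. During $(r_{i-1},\tau_i]$ the history comes from period $i$ alone, so there is no alarm. If $i<K$, the windows $(\tau_i-\ell_i,\tau_i]$ and $(\tau_i,\tau_i+\ell_i]$ lie among the first $T_i+T_{i+1}$ steps of the $r_{i-1}$-run, so each contains at least $n^*$ uniform steps. Unless an alarm comes earlier, at the $n^*$-th uniform step after $\tau_i$ the detector compares $n^*$ observations of $f_i$ with $n^*$ observations of $f_{i+1}$. By \eqref{triangle} it raises an alarm, which proves the claim.

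\emph{Regret.} The delays $(\tau_i,r_i]$ cost at most $2F\sum_i\ell_i\lesssim n^*\sum_i\sqrt{T_i}$. Within $(r_{i-1},\tau_i]$ the uniform steps cost at most $2F(\xi\sqrt{T_i}+1)$, and the UCB steps cost $O(T_i^p\log^3T)$ by Lemma \ref{ucb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainth}]
The exceptional event of Lemma \ref{mainlemma} contributes at most $4F$ to $\E{R_T}$. By \eqref{spacing}, $(\log T/\Delta)^2\le T_i$ for every $i$. Hence \eqref{nstar} and $1/b\le q$ give $n^*\sqrt{T_i}\lesssim(\log T/\Delta)^2\,T_i^p$, and
\begin{equation}\label{stronger}
\E{R_T}\lesssim\brac{\log^3T+\Delta^{-2}\log^2T}\sum_{i=1}^KT_i^p.
\end{equation}
This implies the first bound in \eqref{bound}. For $p<1$ the second follows, since $\sum_iT_i^p\le K^{1-p}T^p$ by concavity. For $p\ge1$ both bounds hold for any strategy, since $R_T\le2FT$ and $T\le\min\{\sum_iT_i^p,\ K^{1-p}T^p\}$.
\end{proof}

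\section{Analysis of the UCB rule}
We use the maximal information gain, without the customary factor $1/2$:
\[
\eta_n(\lambda)\coloneqq\sup_{X_1,\dots,X_n\in\X}\log\det(I+G/\lambda).
\]
\begin{lemma}\label{gain}
For all $n\ge1$ and $\lambda>0$ we have $\eta_n(\lambda)\lesssim(n/\lambda)^{1/b}$.
\end{lemma}
\begin{proof}
Fix an open cube containing $\X$. Let $(e_j)_{j\in\mathbb Z^d}$ be its Fourier exponentials, with $|e_j|=1$, and let $\chi$ be smooth, compactly supported in the cube and equal to $1$ on $\X$. Multiplication by $\chi$ is bounded from $H^s(\R^d)$ to the periodic space $H^s$ of the cube: for integer $s$ by the Leibniz rule, and for all $s\ge0$ by interpolation. Take $s=\alpha+d/2=bd/2$. Expanding $\chi h$, we can write every $h$ in the RKHS as
\[
h=\sum_jh_je_j\ \text{ on }\X,\qquad\sum_j|h_j|^2/\kappa_j\le\knorm h^2,
\]
where $\kappa_j$ is a constant multiple of $(1+\norm j)^{-bd}$, and so is summable.

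Let $E_j\coloneqq[e_j(X_i)]_{i\le n}$. For $a\in\R^n$ and $h=\sum_ia_ik(\cdot,X_i)$, Cauchy--Schwarz gives
\[
a^\top Ga=\knorm h^2=\sum_ia_ih(X_i)=\sum_jh_j\,a^\top E_j\le\knorm h\Big(\sum_j\kappa_j|a^\top E_j|^2\Big)^{1/2}.
\]
Hence $G\preceq\sum_j\kappa_jE_jE_j^*$, the sum being real because $E_{-j}=\overline{E_j}$.

Adding $EE^*$ to a Hermitian matrix $B\succeq I$ multiplies its determinant by $1+E^*B^{-1}E\le1+\norm E^2$. Since $\norm{E_j}^2=n$, it follows that for a constant $C'$
\[
\log\det(I+G/\lambda)\le\sum_j\log\Big(1+\frac{n\kappa_j}\lambda\Big)\le\int_{\R^d}\log\Big(1+\frac{C'n}{\lambda\norm\omega^{bd}}\Big)d\omega .
\]
The integral converges because $b>1$. By scaling it is a constant multiple of $(n/\lambda)^{1/b}$.
\end{proof}

\begin{lemma}\label{ucb}
Suppose the first $m$ steps of a run lie in one period. With probability at least $1-T^{-3}$, the UCB steps among them have total regret $O(m^p\log^3T)$.
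\end{lemma}
\begin{proof}
Let $f$ be the reward function of the period, and count time from the start of the run. Here $\lambda=\sigma^2\asymp\log T$, so $\sigma_t^2$ is the function $v$ of the first $t$ observations. Apply Lemma \ref{gpr} with $\delta=T^{-4}$ for each $1\le t<m$. Lemma \ref{gain} gives $W\lesssim t^{1/b}$, so $W\le\beta_t$. With probability at least $1-T^{-3}$, therefore, $|\mu_t-f|\le\sqrt{\beta_t}\,\sigma_t$ on $\X$ for all these $t$. If step $t+1$ is a UCB step, then
\[
\max f\le\mu_t(X_{t+1})+\sqrt{\beta_t}\,\sigma_t(X_{t+1})\le f(X_{t+1})+2\sqrt{\beta_m}\,\sigma_t(X_{t+1}).
\]
Taking Schur complements, $\det(I+G/\lambda)=\prod_{t=0}^{m-1}(1+\sigma_t^2(X_{t+1})/\lambda)$, where $\sigma_0\equiv1$. As $x\le(1+\lambda)\log(1+x/\lambda)$ on $[0,1]$, we get $\sum_t\sigma_t^2(X_{t+1})\le(1+\lambda)\eta_m(\lambda)$. By Cauchy--Schwarz the regret in question is at most
\[
2\sqrt{m\beta_m(1+\lambda)\eta_m(\lambda)}\lesssim m^{(1+q+1/b)/2}\log^{5/2}T\le m^p\log^3T.\qedhere
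\]
\end{proof}

\section{Formal treatment of the detector}
The next lemma is all that \eqref{triangle} requires, with or without a change.
\begin{lemma}\label{cpd}
Let $\mu$ be fitted with $\rho=\rhocp$ to $n$ noisy observations of $f$ at independent uniform points, where $\knorm f\le F$. If $T$ exceeds a constant not depending on $n$ or $f$, then $\norm{\mu-f}\le\frac12\sqrt{\theta_n}$ with probability at least $1-T^{-4}$.
\end{lemma}
\begin{proof}
Now $\lambda=cn^{1/(b+1)}$ and $\theta_n\asymp\rho\log^2T$. Lemma \ref{gain} gives $\eta_n(\lambda)\lesssim\lambda$, so Lemma \ref{gpr} with $\delta=T^{-4}$ applies with $W\lesssim1+(\log T)/\lambda$.

If $n>\log T$, then $W=o(\log T)$, and \eqref{ltwo} gives $\norm{\mu-f}^2\lesssim\rho(W+W^2)=o(\theta_n)$. If $n\le\log T$, then $\theta_n\gtrsim(\log T)^{1+1/(b+1)}$, and \eqref{band} gives $\norm{\mu-f}^2\lesssim W\lesssim\log T=o(\theta_n)$. Both estimates are uniform in $n$ and $f$.
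\end{proof}

\section{Consistency of Gaussian Process Regression}\label{appgpr}
Let $y_i=f(X_i)+\eps_i$ for $i\le n$, where $\knorm f\le F$. The design may be adaptive: we assume only that $\eps_i$ is sub-Gaussian with $\g^2$ and independent of $(X_1,\dots,X_i,\eps_1,\dots,\eps_{i-1})$.

\begin{lemma}\label{gpr}
Fix $n\ge1$, $\lambda>0$ and $\delta\in(0,1)$, and put
\[
W\coloneqq F^2+\frac{2\g^2\eta_n(\lambda)+4\g^2\log(1/\delta)}\lambda .
\]
With probability at least $1-\delta$,
\begin{equation}\label{band}
(\mu(x)-f(x))^2\le Wv(x)\le W\quad\text{for all }x\in\X.
\end{equation}
If the $X_i$ are i.i.d.\ with law $P$ and independent of the noise, then with probability at least $1-\delta$ we have both \eqref{band} and
\begin{equation}\label{ltwo}
\int(\mu-f)^2\,dP\le\frac\lambda n\,W\Big(4+\frac W{2\g^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Write $h\coloneqq\mu-f$ and $Q\coloneqq\sum_ih(X_i)^2+\lambda\knorm h^2$. Since $\mu$ minimizes the quadratic functional \eqref{J}, we have $Q=J(f)-J(\mu)=\norm\eps^2+\lambda\knorm f^2-J(\mu)$.

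\emph{The integral.} Let $\pi$ be the law of $\mathcal{GP}(0,2\g^2k/\lambda)$, which has continuous paths. For a continuous function $z$ define
\[
L(z)\coloneqq\exp\Big(\frac1{4\g^2}\sum_{i=1}^n\big[\eps_i^2-(y_i-z(X_i))^2\big]\Big),\qquad M\coloneqq\int L\,d\pi .
\]
The measure $d\Pi\coloneqq L\,d\pi/M$ is the GPR posterior for noise variance $2\g^2$, so it is Gaussian with mean $\mu$. The normalizer is an $n$-dimensional Gaussian integral:
\begin{equation}\label{M}
M=\frac{\exp\big((\norm\eps^2-J(\mu))/(4\g^2)\big)}{\sqrt{\det(I+G/\lambda)}}
\ge\exp\Big(\frac{Q-\lambda F^2}{4\g^2}-\frac{\eta_n(\lambda)}2\Big).
\end{equation}

\emph{Markov's inequality.} Let $\psi(u)\coloneqq1-e^{-u^2/(8\g^2)}$. Fix $z$ and put $u_i\coloneqq z(X_i)-f(X_i)$. The $i$-th factor of $L(z)$ is $\exp\big((2\eps_iu_i-u_i^2)/(4\g^2)\big)$. By sub-Gaussianity, its expectation given the past and $X_i$ is at most $1-\psi(u_i)$. Hence $\E{L(z)}\le e^{-A(z)}$, where
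\[
A\coloneqq0\ \text{ for an adaptive design},\qquad A(z)\coloneqq n\int\psi(z-f)\,dP\ \text{ for an i.i.d.\ one}.
\]
By Fubini's theorem, $\int e^AL\,d\pi=M\int e^A\,d\Pi$ has expectation at most $1$. So it is at most $1/\delta$ with probability at least $1-\delta$. On this event Jensen's inequality and \eqref{M} give
\begin{equation}\label{key}
Q+4\g^2\int A\,d\Pi\le\lambda W.
\end{equation}
Both terms on the left are non-negative, and each yields one of the claims.

\emph{The first term.} Given $x$, let $a\coloneqq(G+\lambda I)^{-1}k_x$ and $\zeta\coloneqq k(\cdot,x)-\sum_ia_ik(\cdot,X_i)$. Expanding the square shows that $\knorm\zeta^2+\lambda\norm a^2=v(x)$. Since $h(x)=\langle h,\zeta\rangle_k+\sum_ia_ih(X_i)$, Cauchy--Schwarz gives $h(x)^2\le v(x)Q/\lambda$. With \eqref{key}, this is \eqref{band}.

\emph{The second term.} Under $\Pi$ the variable $z(x)-f(x)$ is symmetric about $h(x)$, so its modulus is at least $|h(x)|$ with probability at least $1/2$. Moreover, $\psi(u)$ increases with $|u|$ and is at least $u^2/(8\g^2+u^2)$. As $h^2\le W$ by \eqref{band},
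\[
\int A\,d\Pi\ge\frac n2\int\psi(h)\,dP\ge\frac n{2(8\g^2+W)}\int h^2\,dP .
\]
With \eqref{key}, this is \eqref{ltwo}.
\end{proof}
The proof of Theorem \ref{mainth} is now complete.

\section{Proof of Theorem \ref{falseth}}\label{appfalse}
Under the printed tuning the detector uses $\lambda=cn^{1/(2\alpha+d+1)}$ and $\theta_n\asymp(\lambda/n)\log^2T$. We consider the single size $n\coloneqq\lceil(\log T)^{3(2\alpha+d+1)}\rceil$, for which $\lambda\asymp\log^3T$. Note that $p<1$ means $2\alpha>d(d+1)$.

\begin{lemma}\label{alarm}
In the setting of Theorem \ref{falseth} and for large $T$, the detector applied to $2n$ observations at independent uniform points raises an alarm with probability at least $1/20$, whatever deterministic reward functions generate them.
\end{lemma}
\begin{proof}
Let $S:\R^n\to\Ltwo(\X)$ be the linear map sending the responses of the first half to $\mu_1$. We bound its Hilbert--Schmidt norm from below.

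Cut $\X$ into $m^d$ equal cubes, where $m\coloneqq\lfloor a\lambda\rfloor$ for a small constant $a>0$, and put $N\coloneqq n/m^d$. The \emph{core} of a cube is the concentric cube of half the side. By Chebyshev's inequality, with probability $1-O(m^{2d}/n)=1-o(1)$ every cube contains at most $2N$ of the points $X_1,\dots,X_n$, and every core contains at least $2^{-d-1}N$. Fix such a design.

Rescaling one smooth bump gives functions $0\le\phi_j\le1$, supported inside the $j$-th cube and equal to $1$ on its core, with $\knorm{\phi_j}^2\lesssim m^{2\alpha}$. Since $\lambda m^{2\alpha}/N\lesssim a^{2\alpha+d}$, we can fix $a$ so that $\lambda\knorm{\phi_j}^2\le2^{-d-3}N$. Let $\Phi_j\coloneqq[\phi_j(X_i)]_{i\le n}$ and $z_j\coloneqq S\Phi_j$. As $z_j$ minimizes \eqref{J} for the responses $\Phi_j$,
\[
\sum_i(z_j-\phi_j)^2(X_i)+\lambda\knorm{z_j}^2\le\lambda\knorm{\phi_j}^2\le2^{-d-3}N.
\]
Thus $\knorm{z_j}\lesssim m^\alpha$, and $z_j\ge1/2$ at some point of the core. The Gagliardo--Nirenberg inequality for $H^{\alpha+d/2}([0,1]^d)$ states that $\norm z_\infty^{2\alpha+d}\lesssim\norm z^{2\alpha}\knorm z^d$. It gives $\norm{z_j}^2\gtrsim m^{-d}$. The vectors $\Phi_j$ are orthogonal and $0<\norm{\Phi_j}^2\le2N$, so
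\[
\norm S_{\mathrm{HS}}^2\ge\sum_j\frac{\norm{z_j}^2}{2N}\gtrsim\frac{\lambda^d}n\gtrsim\theta_n\log T,
\]
where the last step uses $d\ge2$.

Given all $2n$ points, $\mu_1-\mu_2$ is a Gaussian process. The conditional mean of $\hat\Delta^2$ is at least $\g^2\norm S_{\mathrm{HS}}^2>2\theta_n$. Every Gaussian variable $Z$, centered or not, satisfies $\E{Z^4}\le3\E{Z^2}^2$. By Minkowski's inequality, the conditional second moment of $\hat\Delta^2$ is therefore at most three times its squared mean. The Paley--Zygmund inequality now shows that $\hat\Delta^2$ exceeds half its mean with conditional probability at least $1/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{falseth}]
Take $K=\lfloor\log T\rfloor$ periods of equal length, up to rounding. Let $f_i\coloneqq(2+(-1)^i/\log T)f_0$ for a fixed non-constant $f_0$ with $\knorm{f_0}\le F/3$. Then $\Delta\asymp1/\log T$, the hypotheses hold, and both right-hand sides in \eqref{bound} are $T^p(\log T)^{O(1)}$.

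Let $B\coloneqq\lceil40\log T\rceil$. By \eqref{gap}, there is $H\lesssim(nB)^2=(\log T)^{O(1)}$ such that, for $r\le T-H$, the first $H$ steps of the $r$-run contain $B$ disjoint blocks of $2n$ successive uniform steps. These blocks are independent. By Lemma \ref{alarm}, the probability that none of them would trigger an alarm is at most $(19/20)^B\le T^{-2}$. Hence, with probability at least $1-1/T$, every fresh start after a step $r\le T-H$ is followed by an alarm within $H$ steps.

A fresh start begins with a uniform step, so the expected number of uniform steps is at least $(1-1/T)\lfloor T/H\rfloor$. Whether a step is uniform is determined by the past. Its conditional expected regret is then $\max f_i-\int_\X f_i\ge\max f_0-\int_\X f_0>0$. All other steps have non-negative regret, so $\E{R_T}$ is at least a constant multiple of $T/H$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
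\bibitem{Auer} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
\bibitem{Avanesov} V.~Avanesov. How to gamble with non-stationary $\X$-armed bandits and have no regrets. arXiv:1908.07636.
\bibitem{Avanesov20} V.~Avanesov. Data-driven confidence bands for distributed nonparametric regression. COLT, 2020.
\bibitem{Bachmayr} M.~Bachmayr, A.~Cohen and G.~Migliorati. Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. \emph{J. Fourier Anal. Appl.} 24, 2018.
\bibitem{Cao} Y.~Cao, Z.~Wen, B.~Kveton and Y.~Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. AISTATS, 2019.
\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{Flynn} H.~Flynn. Relative information gain and Gaussian process regression. arXiv:2510.04277.
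\bibitem{FlynnReeb} H.~Flynn and D.~Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732.
\bibitem{DAL} A.~Gerogiannis, Y.-H.~Huang, S.~Bose and V.~V.~Veeravalli. DAL: A practical prior-free black-box framework for piecewise stationary bandits. arXiv:2501.19401.
\bibitem{Hong} K.~Hong, Y.~Li and A.~Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. AISTATS, 2023.
\bibitem{Janz} D.~Janz, A.~Akhavan and A.~B.~Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.
\bibitem{Kirschner} J.~Kirschner, A.~Krause, M.~Meziu and M.~Mutn\'y. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689.
\bibitem{RW} C.~E.~Rasmussen and C.~K.~I.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{Seeger} M.~Seeger, S.~Kakade and D.~Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54, 2008.
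\bibitem{Srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.
\bibitem{Zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2006.
\end{thebibliography}
\end{document}
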